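\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\etab}{\overline\eta_m}
\newcommand{\lhat}{\widehat\lambda_m}

\title{A Bracketing Proof of the Regret Bound for Gaussian Process Bandits with Paired Auxiliary Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Gaussian process (GP) bandit can lower its observation noise by subtracting a learned multiple of a correlated auxiliary measurement. Huang, Feng, Zhu, and Hua recently proved a cumulative regret bound for this method when the auxiliary mean is estimated offline. We give a short, self-contained proof of their theorem, for the same procedure and under the same assumptions. The proof brackets the learned coefficient between two deterministic values at which the corrected noise has exactly the variance assumed by the GP. One Gaussian integral establishes the bracket, a second controls the noise at its two ends, and convexity covers the learned value. The only probability inequalities used are those of Markov and Ville. All constants are explicit, and the stochastic part of the confidence radius improves by a factor of \(\sqrt2\).
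\end{abstract}

\section{Introduction}

Noisy evaluations are a main cost in Bayesian optimization. When each evaluation comes with a cheap measurement whose error is correlated with its own, part of the noise can be subtracted before the Gaussian process (GP) posterior is updated. Huang, Feng, Zhu, and Hua \citep{huang2026} turn this idea into the Auxiliary-Informed Gaussian Process Bandit (AI-GPB). Their main theorem \citep[Theorem~3]{huang2026} bounds the cumulative regret of a stabilized version, which learns a correction coefficient from the first \(m\) rounds and then runs GP-UCB on the whole corrected history.

A proof has to address two difficulties. First, the coefficient is a ratio of two sums collected along an adaptive path, and offline estimation error biases both. Second, the coefficient is applied to the observations that produced it, so the corrected errors need not be martingale differences. The original proof bounds both sums by a martingale Bernstein inequality, keeps the denominator away from zero, and passes through a path-dependent population coefficient. It then splits the corrected noise in two, invokes a kernel self-normalized inequality for each part, and recombines the parts.

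We handle both difficulties with one observation. The normal equation that defines the coefficient and the corrected noise are both \emph{affine in the coefficient}. It is therefore enough to examine them at two deterministic values \(\lambda_-<\lambda_+\). The contributions are as follows.

\paragraph{Bracketing the coefficient.}
The estimate lies in \([\lambda_-,\lambda_+]\) when its normal equation changes sign between the endpoints. A single Gaussian integral bounds the probability of a wrong sign. This removes the two moment estimates, the Bernstein inequality, the denominator bound, and the population coefficient.

\paragraph{Confidence from the endpoints.}
At \(\lambda_\pm\), the corrected noise is Gaussian with exactly the variance used in the posterior. The quadratic form that governs the posterior error is then the exponent in a ratio of two Gaussian densities, and this ratio is a martingale. Convexity carries the resulting bound to the learned coefficient. No self-normalized inequality is assumed.

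\paragraph{Regret at full strength.}
We recover the confidence and regret bounds of \citep[Theorems~2 and~3]{huang2026} with explicit constants. The posterior widths are summed by one application of Cauchy--Schwarz, without dividing the rounds into cases. Appendix~\ref{app:proofs} contains the entire argument.

\section{Related Work}

The proof combines familiar tools from ratio estimation and sequential analysis. We describe the result being reproved and then the origin of each tool.

\paragraph{Variance reduction in bandits.}
The correction is a control variate \citep{nelson1990}. Control variates were used in finite-arm bandits by Verma and Hanawal \citep{verma2021} and in parameterized bandits by Verma et al.\ \citep{verma2023}. The closest work is \citep{huang2026}, which contains the only earlier proof of the theorem that we know. The model, the procedure, the coefficient interval, and the idea of making the confidence bound uniform over that interval come from that paper, as does the final passage from confidence to regret. Our contribution is to reduce both probabilistic steps to explicit computations at the endpoints.

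\paragraph{Ratio estimators.}
Rewriting a deviation of a ratio as the sign of a linear combination is classical \citep{fieller1954}, and the same device applies to monotone estimating equations \citep{huber1964}. Exponential bounds for least-squares ratios in Gaussian autoregressions appear in \citep{bercu2008,gonzalez2019}. Our computation is of this kind, with adaptively chosen means in both the regressor and the response.

\paragraph{Kernel confidence bounds.}
The decomposition of ridge regression error into a bias term and a self-normalized noise term is standard \citep{abbasi2011}. In kernel spaces, the noise term has been controlled by a double mixture \citep{chowdhury2017} and by finite-dimensional approximation \citep{whitehouse2023}. The density ratio used here is also known. It is the marginal likelihood ratio of sequential analysis \citep{robbins1970}, applied to GPs by Neiswanger and Ramdas \citep{neiswanger2021} and by Kirschner et al.\ \citep{kirschner2025}. We verify its martingale property through the consistency of Gaussian marginals, an idea also used by Flynn and Reeb \citep{flynn2025}.

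\paragraph{Gaussian process bandits.}
The optimism argument and the determinant identity follow Srinivas et al.\ \citep{srinivas2010}. To retain the dependence on the noise level, \citep{flynn2025,huang2026} treat rounds with large and small posterior width separately. We instead solve a self-bounding inequality, a common device in online learning.

\section{Problem Setup}

\subsection{Paired Observations}

We use the model and notation of \citep{huang2026}. A learner maximizes a function \(f\) on a compact set \(\X\subset\mathbb R^d\). It holds an estimate \(\widehat g_N=g+\delta_N\) of an auxiliary mean \(g\), built from \(N\) offline observations. All probabilities below are conditional on the offline data, so \(\delta_N\) is a fixed function.

Let \(\F_t\) be the information available after round \(t\). In that round, the learner picks an \(\F_{t-1}\)-measurable point \(x_t\in\X\), observes \(Y_t\) and \(Z_t\), and forms a residual:
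\[
    Y_t=f(x_t)+\varepsilon_t^Y,
    \qquad
    Z_t=g(x_t)+\varepsilon_t^Z,
    \qquad
    \widetilde Z_t:=Z_t-\widehat g_N(x_t)=\varepsilon_t^Z-\delta_N(x_t).
\]
With \(x^\star\) maximizing \(f\), the cumulative regret is \(R_T:=\sum_{t=1}^T\{f(x^\star)-f(x_t)\}\).

\subsection{Standing Assumptions}

\begin{assumption}[Kernel and objective]
\label{as:kernel}
The kernel \(k\) is continuous and positive definite on \(\X\), with \(k(x,x)\leq1\). Its reproducing kernel Hilbert space \(\Hk\) contains \(f\), and \(\|f\|_{\Hk}\leq B\).
\end{assumption}

\begin{assumption}[Paired noise]
\label{as:noise}
Given \(\F_{t-1}\), the pair \((\varepsilon_t^Y,\varepsilon_t^Z)\) is centered Gaussian with a fixed covariance matrix
\[
    \Sigma=
    \begin{pmatrix}\sigma_Y^2&\sigma_{YZ}\\ \sigma_{YZ}&\sigma_Z^2\end{pmatrix}
    \succ0.
\]
\end{assumption}

\begin{assumption}[Offline error]
\label{as:offline}
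The function \(\delta_N\) lies in \(\Hk\), with \(\|\delta_N\|_\infty\leq e_N\) and \(\|\delta_N\|_{\Hk}\leq D\).
\end{assumption}

These are the hypotheses of \citep[Theorem~3]{huang2026}. Assumption~\ref{as:kernel} and the reproducing property give \(\|f\|_\infty\leq B\).

\section{Method}
\label{sec:method}

This section recalls the stabilized AI-GPB procedure of \citep{huang2026} and gives a value to the constant left unspecified there.

\subsection{Paired Correction}

For \(\lambda\in\mathbb R\), the corrected outcome in round \(i\) is
\begin{equation}
\label{eq:corrected}
    \widetilde Y_i(\lambda):=Y_i-\lambda\widetilde Z_i
    =h_\lambda(x_i)+\varepsilon_i^\lambda,
    \qquad
    h_\lambda:=f+\lambda\delta_N,
    \qquad
    \varepsilon_i^\lambda:=\varepsilon_i^Y-\lambda\varepsilon_i^Z.
\end{equation}
Put \(\lambda^\star:=\sigma_{YZ}/\sigma_Z^2\) and \(\eta_\star^2:=\sigma_Y^2-\sigma_{YZ}^2/\sigma_Z^2>0\). Given \(\F_{i-1}\), the variables \(\varepsilon_i^{\lambda^\star}\) and \(\varepsilon_i^Z\) are jointly Gaussian and uncorrelated, hence independent. For deterministic \(\lambda\),
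\begin{equation}
\label{eq:variance}
    \varepsilon_i^\lambda\mid\F_{i-1}
    \sim
    \N\bigl(0,\ \eta_\star^2+\sigma_Z^2(\lambda-\lambda^\star)^2\bigr).
\end{equation}

\subsection{Correction Coefficient}

Any adaptive rule may choose the first \(m\) queries. The coefficient is then frozen at
\[
    \lhat:=\frac{\sum_{i=1}^mY_i\widetilde Z_i}{\sum_{i=1}^m\widetilde Z_i^2},
\]
whose denominator is positive almost surely. To specify \(m\), define
\[
    q_N:=\frac{(B+|\lambda^\star|e_N)\,e_N}{\sigma_Z^2},
    \qquad
    v:=\frac{(B+|\lambda^\star|e_N)^2+\eta_\star^2}{\sigma_Z^2}.
\]
Fix \(\alpha\in(0,1)\), and choose numbers \(C_0,L\) and an integer \(m\) with
\begin{equation}
\label{eq:parameters}
    C_0\geq6+\sqrt{2v+2q_N^2},
    \qquad
    L\geq\log(4/\alpha),
    \qquad
    m\geq C_0L.
\end{equation}
The coefficient radius \(d_m\) and the GP noise parameter \(\etab^2\) are given by
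\begin{equation}
\label{eq:radius}
    a_m:=C_0\sqrt{L/m},
    \qquad
    d_m:=a_m+q_N,
    \qquad
    \etab^2:=\eta_\star^2+\sigma_Z^2d_m^2.
\end{equation}
For a horizon \(T>m\), the setting of \citep[Appendix~A.1]{huang2026} is \(L=\log(2T/\alpha)\), with the same \(q_N\) and with a constant depending only on \(B\), \(e_N\), and \(\Sigma\). This \(L\) is allowed because \(T\geq2\), and our threshold for \(C_0\) has the required dependence.

\subsection{GP-UCB Update}

Write \(\mathbf K_n:=[k(x_i,x_j)]_{i,j\leq n}\), \(\mathbf k_n(x):=(k(x_i,x))_{i\leq n}\), and \(\mathbf y_n:=(\widetilde Y_i(\lhat))_{i\leq n}\). For \(n\geq m\), the posterior uses all \(n\) corrected outcomes, including the first \(m\):
\begin{equation}
\label{eq:posterior}
\begin{aligned}
    \mu_n(x)&:=\mathbf k_n(x)^\top(\mathbf K_n+\etab^2\mathbf I)^{-1}\mathbf y_n,\\
    s_n^2(x)&:=k(x,x)-\mathbf k_n(x)^\top(\mathbf K_n+\etab^2\mathbf I)^{-1}\mathbf k_n(x).
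\end{aligned}
\end{equation}
Let \(\gamma_n=\gamma_n(k,\etab^2)\) be the maximum of \(\frac12\log\det(\mathbf I+\etab^{-2}\mathbf K_n)\) over all \((x_1,\ldots,x_n)\in\X^n\). In each round \(t>m\), the procedure selects
\begin{equation}
\label{eq:ucb}
\begin{gathered}
    x_t\in\arg\max_{x\in\X}\bigl\{\mu_{t-1}(x)+\sqrt{\beta_t}\,s_{t-1}(x)\bigr\},\\
    \sqrt{\beta_t}:=B+|\lhat|D+2\sqrt{\gamma_{t-1}+1+\log(4/\alpha)}.
\end{gathered}
\end{equation}

\section{Theoretical Analysis}

Throughout, Assumptions~\ref{as:kernel}--\ref{as:offline} hold and the queries follow Section~\ref{sec:method}. The analysis is built on the two deterministic coefficients
\[
    \lambda_\pm:=\lambda^\star\pm d_m.
\]
We first place \(\lhat\) between them, and then derive the confidence and regret bounds.

\subsection{Coefficient Estimation}

The estimate \(\lhat\) is the root of the decreasing affine function \(\lambda\mapsto\sum_{i\leq m}\widetilde Z_i\widetilde Y_i(\lambda)\). It can leave the bracket only if this function is positive at \(\lambda_+\) or negative at \(\lambda_-\).

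\begin{theorem}[Coefficient bracket]
\label{thm:bracket}
Each of the events \(\{\lhat>\lambda_+\}\) and \(\{\lhat<\lambda_-\}\) has probability at most \(\alpha/4\).
\end{theorem}

The proof, in Appendix~\ref{app:bracket}, computes an exponential moment of one summand. This is the only use of \eqref{eq:parameters}. The remaining proofs therefore apply to any deterministic radius for which \(\P(\lambda_-\leq\lhat\leq\lambda_+)\geq1-\alpha/2\). In particular, they cover every admissible value of the constant in \citep{huang2026}.

\subsection{Confidence Bounds}

Let \(h_m:=f+\lhat\delta_N\) denote the function fitted by the posterior.

\begin{theorem}[Confidence bound]
\label{thm:confidence}
With probability at least \(1-\alpha\), we have \(\lambda_-\leq\lhat\leq\lambda_+\) and, for all \(t>m\) and \(x\in\X\),
\begin{equation}
\label{eq:confidence}
\begin{aligned}
    |h_m(x)-\mu_{t-1}(x)|
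    &\leq
    \Bigl\{B+|\lhat|D+\sqrt{2\gamma_{t-1}+2\log(4/\alpha)}\Bigr\}s_{t-1}(x)\\
    &\leq
    \sqrt{\beta_t}\,s_{t-1}(x).
\end{aligned}
\end{equation}
\end{theorem}

The second line is \citep[Theorem~2]{huang2026}. The first is sharper because the noise is never split into parts. By \eqref{eq:variance} and \eqref{eq:radius}, its variance at each endpoint is exactly \(\etab^2\), and convexity loses nothing between the endpoints. Appendix~\ref{app:confidence} gives the proof.

\subsection{Cumulative Regret}

One deterministic estimate is needed to sum the confidence widths.

\begin{lemma}[Sum of posterior widths]
\label{lem:width}
For every query sequence and every \(T>m\),
\[
    \sum_{t=m+1}^Ts_{t-1}(x_t)\leq\etab\sqrt{2(T-m)\gamma_T}+2\gamma_T.
\]
\end{lemma}

\begin{theorem}[Cumulative regret]
\label{thm:regret}
With probability at least \(1-\alpha\), for every \(T>m\),
\begin{equation}
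\label{eq:regret}
    R_T
    \leq
    2Bm
    +4\sqrt{\beta_T}\Bigl\{\etab\sqrt{(T-m)\gamma_T}+\gamma_T\Bigr\}
    +2(T-m)|\lhat|e_N.
\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:regret}. Taking \(L=\log(2T/\alpha)\) gives \citep[Theorem~3]{huang2026} with the constant \(C=4\). Taking \(L=\log(4/\alpha)\) gives a procedure that does not need to know the horizon. If Assumption~\ref{as:offline} holds with probability at least \(1-\alpha_N\) over the offline data, then \eqref{eq:regret} holds with overall probability at least \(1-\alpha_N-\alpha\).

The Mat\'ern rates in \citep[Corollary~1]{huang2026} come from inserting an information-gain estimate into \eqref{eq:regret}. That calculation also needs \(|\lhat|\leq|\lambda^\star|+d_m\) on the same event, and a choice of \(C_0\) that stays bounded as \(e_N\to0\). Theorem~\ref{thm:confidence} and \eqref{eq:parameters} supply both, so the calculation is unchanged and we do not repeat it.

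\section{Conclusion}

The regret bound for stabilized AI-GPB follows from excluding four events of probability at most \(\alpha/4\). At each of two deterministic coefficients, the normal equation may have the wrong sign, or a Gaussian density ratio may become large. The rest of the argument is deterministic. The intermediate concentration result around a population coefficient \citep[Theorem~1]{huang2026} is neither used nor reproved.

As in \citep{huang2026}, the guarantee concerns a fixed GP noise parameter. It does not cover the practical variant that refits this parameter by marginal likelihood in every round.

\begin{thebibliography}{99}

\bibitem{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{bercu2008}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
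\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem{chowdhury2017}
S.~R. Chowdhury and A.~Gopalan.
On kernelized multi-armed bandits.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1704.00445.

\bibitem{fieller1954}
E.~C. Fieller.
Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185, 1954.

\bibitem{flynn2025}
H.~Flynn and D.~Reeb.
Tighter confidence bounds for sequential kernel regression.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2025. arXiv:2403.12732.

\bibitem{gonzalez2019}
R.~A. Gonz\'alez and C.~R. Rojas.
Finite sample deviation and variance bounds for first order autoregressive processes.
arXiv:1910.08390, 2019.

\bibitem{huang2026}
W.~Huang, Q.~Feng, R.~Zhu, and C.~Hua.
Gaussian process bandits with paired auxiliary observations.
arXiv:2610.24737, 2026.

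\bibitem{huber1964}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689, 2025.

\bibitem{neiswanger2021}
W.~Neiswanger and A.~Ramdas.
Uncertainty quantification using martingales for misspecified Gaussian processes.
In \emph{Algorithmic Learning Theory}, 2021. arXiv:2006.07368.

\bibitem{nelson1990}
B.~L. Nelson.
Control variate remedies.
\emph{Operations Research}, 38(6):974--992, 1990.

\bibitem{robbins1970}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem{srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
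In \emph{International Conference on Machine Learning}, 2010.

\bibitem{verma2023}
A.~Verma, Z.~Dai, Y.~Shu, and B.~K.~H. Low.
Exploiting correlated auxiliary feedback in parameterized bandits.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{verma2021}
A.~Verma and M.~K. Hanawal.
Stochastic multi-armed bandits with control variates.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2105.03962.

\bibitem{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem{whitehouse2023}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas.
On the sublinear regret of GP-UCB.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2307.07539.

\end{thebibliography}

\appendix

\section{Proofs for Theoretical Analysis}
\label{app:proofs}

\subsection{Proof Setup}

We use Ville's inequality \citep{ville1939}: if \((M_n)_{n\geq0}\) is a nonnegative martingale with \(M_0=1\), then \(\P(M_n\geq c\text{ for some }n)\leq1/c\) for every \(c>0\). We also use \(\log(1+y)\geq y/(1+y)\) for \(y\geq0\). Write
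\[
    \mathbf A_n:=\mathbf I+\etab^{-2}\mathbf K_n,
    \qquad\text{so that}\qquad
    \mathbf A_n\succeq\mathbf I,
    \qquad
    0\leq\log\det\mathbf A_n\leq2\gamma_n.
\]

\subsection{Coefficient Bracket}
\label{app:bracket}

\begin{proof}[Proof of Theorem~\ref{thm:bracket}]
Fix a sign, and put \(z_i:=\widetilde Z_i/\sigma_Z\) and \(w_i:=\pm\widetilde Y_i(\lambda^\star)/\sigma_Z\). Then \(\pm(\lhat-\lambda^\star)=\sum_{i\leq m}w_iz_i/\sum_{i\leq m}z_i^2\). This exceeds \(d_m\) exactly when
\[
    \sum_{i=1}^mX_i>0,
    \qquad
    X_i:=w_iz_i-d_mz_i^2.
\]
Given \(\F_{i-1}\), the variables \(z_i\sim\N(\bar z,1)\) and \(w_i\sim\N(\bar w,\tau^2)\) are independent, where \(\bar z=-\delta_N(x_i)/\sigma_Z\), \(\bar w=\pm h_{\lambda^\star}(x_i)/\sigma_Z\), and \(\tau=\eta_\star/\sigma_Z\). Since \(\|h_{\lambda^\star}\|_\infty\leq B+|\lambda^\star|e_N\),
\[
    |\bar w\bar z|\leq q_N,
    \qquad
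    \bar w^2+\tau^2\leq v.
\]

Set \(\theta:=a_m/v\) and \(\kappa:=2\theta d_m-\theta^2\tau^2\). Then \(0\leq\kappa\leq2\theta d_m\), because \(\theta\tau^2\leq a_m\leq d_m\). Integrating \(e^{\theta X_i}\) over \(w_i\) leaves \(\exp(\theta\bar wz_i-\kappa z_i^2/2)\). Completing the square in \(z_i\) then gives
\begin{align*}
    2\log\E\bigl[e^{\theta X_i}\mid\F_{i-1}\bigr]
    &=
    \frac{\theta^2\bar w^2+2\theta\bar w\bar z-\kappa\bar z^2}{1+\kappa}-\log(1+\kappa)\\
    &\leq
    \frac{\theta^2\bar w^2+2\theta q_N-\kappa}{1+\kappa}
    \leq
    \frac{\theta^2v-2\theta a_m}{1+\kappa}
    \leq
    -\frac{a_m^2}{v+2a_md_m}.
\end{align*}
By Markov's inequality and iterated conditioning,
\[
    \P\Bigl(\sum_{i=1}^mX_i>0\Bigr)
    \leq
    \exp\Bigl(-\frac{ma_m^2}{2v+4a_md_m}\Bigr).
\]
Finally, \eqref{eq:parameters} and \eqref{eq:radius} give \(ma_m^2=C_0^2L\), \(a_m^2\leq C_0\), and
\[
    2v+4a_md_m\leq2v+2q_N^2+6a_m^2\leq(C_0-6)^2+6C_0\leq C_0^2.
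\]
The probability is therefore at most \(e^{-L}\leq\alpha/4\).
\end{proof}

\subsection{GP Confidence Bound}
\label{app:confidence}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Along the query sequence that the procedure actually generates, define
\[
    \mathbf u_n(\lambda):=\bigl(\varepsilon_i^\lambda/\etab\bigr)_{i\leq n},
    \qquad
    Q_n(\lambda):=\mathbf u_n(\lambda)^\top(\mathbf I-\mathbf A_n^{-1})\,\mathbf u_n(\lambda).
\]

\emph{The endpoints.}
Fix \(\lambda\in\{\lambda_-,\lambda_+\}\) and write \(u_i:=\varepsilon_i^\lambda/\etab\). By \eqref{eq:variance} and \eqref{eq:radius}, given \(\F_{i-1}\), the variable \(u_i\) has the standard normal density \(\varphi\). Let \(p_n\) be the density of \(\N(0,\mathbf A_n)\), and set \(M_0:=1\) and
\[
    M_n:=\frac{p_n(u_1,\ldots,u_n)}{\varphi(u_1)\cdots\varphi(u_n)}
    =\frac{\exp\{Q_n(\lambda)/2\}}{\sqrt{\det\mathbf A_n}}.
\]
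The matrix \(\mathbf A_n\) is \(\F_{n-1}\)-measurable, and its upper left block is \(\mathbf A_{n-1}\). Integrating out the last coordinate of \(p_n\) thus yields \(p_{n-1}\), with \(p_0:=1\), and
\[
    \E[M_n\mid\F_{n-1}]
    =\frac{\int_{\mathbb R}p_n(u_1,\ldots,u_{n-1},u)\,du}{\varphi(u_1)\cdots\varphi(u_{n-1})}
    =M_{n-1}.
\]
By Ville's inequality, outside an event of probability at most \(\alpha/4\) we have \(M_n<4/\alpha\) for all \(n\). Taking logarithms,
\begin{equation}
\label{eq:Q}
    Q_n(\lambda)\leq2\gamma_n+2\log(4/\alpha)
    \qquad\text{for all }n\geq1.
\end{equation}

\emph{The learned coefficient.}
Exclude this event for each endpoint, together with the two events in Theorem~\ref{thm:bracket}. What remains has probability at least \(1-\alpha\), and on it \(\lambda_-\leq\lhat\leq\lambda_+\). The function \(Q_n\) is convex, since \(\mathbf u_n\) is affine and \(\mathbf I-\mathbf A_n^{-1}\succeq0\). Hence \(Q_n(\lhat)\leq\max\{Q_n(\lambda_-),Q_n(\lambda_+)\}\), and \eqref{eq:Q} holds at \(\lambda=\lhat\).

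\emph{The posterior error.}
The rest is linear algebra. Fix \(n\geq m\) and \(x\in\X\), and write \(k_x:=k(\cdot,x)\) and \(\mathbf u:=\mathbf u_n(\lhat)\). Define \(\Phi:\Hk\to\mathbb R^n\) by \(\Phi h:=(h(x_i)/\etab)_{i\leq n}\), so that \(\mathbf A_n=\mathbf I+\Phi\Phi^*\). Let \(P:=(I+\Phi^*\Phi)^{-1}\), which satisfies \(0\preceq P\preceq I\). From \(\Phi^*\mathbf A_n=(I+\Phi^*\Phi)\Phi^*\) we obtain
\[
    \Phi^*\mathbf A_n^{-1}=P\Phi^*,
    \qquad
    \Phi^*\mathbf A_n^{-1}\Phi=I-P,
    \qquad
    \Phi P\Phi^*=\mathbf I-\mathbf A_n^{-1}.
\]
By \eqref{eq:corrected}, \(\mathbf y_n=\etab(\Phi h_m+\mathbf u)\). Also \(\mathbf k_n(x)=\etab\Phi k_x\). Substituting these into \eqref{eq:posterior} gives
\[
    s_n^2(x)=\langle k_x,Pk_x\rangle,
    \qquad
    \mu_n(x)-h_m(x)=\langle k_x,P\Phi^*\mathbf u\rangle-\langle k_x,Ph_m\rangle.
\]
Cauchy--Schwarz for the form \(\langle\cdot,P\,\cdot\rangle\) now yields
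\[
    |\mu_n(x)-h_m(x)|
    \leq
    \Bigl\{Q_n(\lhat)^{1/2}+\|h_m\|_{\Hk}\Bigr\}s_n(x).
\]
Taking \(n=t-1\) and using \eqref{eq:Q} and \(\|h_m\|_{\Hk}\leq B+|\lhat|D\) proves \eqref{eq:confidence}.
\end{proof}

\subsection{Cumulative Regret}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Write \(\omega_t:=s_{t-1}(x_t)\in[0,1]\) and \(W:=\sum_t\omega_t\), with all sums over \(m<t\leq T\). The Schur complement formula gives
\begin{equation}
\label{eq:det}
    \det\mathbf A_t=\bigl(1+\omega_t^2/\etab^2\bigr)\det\mathbf A_{t-1}.
\end{equation}
Therefore \(\sum_t\omega_t^2/(\etab^2+\omega_t^2)\leq\sum_t\log(1+\omega_t^2/\etab^2)\leq2\gamma_T\). By Cauchy--Schwarz and \(\omega_t^2\leq\omega_t\),
\[
    W^2
    \leq
    \Bigl(\sum_t\frac{\omega_t^2}{\etab^2+\omega_t^2}\Bigr)\sum_t(\etab^2+\omega_t^2)
    \leq
    2\gamma_T\bigl\{(T-m)\etab^2+W\bigr\}.
\]
For \(b,c\geq0\), the inequality \(W^2\leq b+cW\) implies \(W\leq\sqrt b+c\). This is the claimed bound.
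\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each of the first \(m\) rounds costs at most \(2B\). On the event of Theorem~\ref{thm:confidence}, the selection rule \eqref{eq:ucb} gives, for \(t>m\),
\begin{align*}
    h_m(x^\star)
    &\leq\mu_{t-1}(x^\star)+\sqrt{\beta_t}\,s_{t-1}(x^\star)\\
    &\leq\mu_{t-1}(x_t)+\sqrt{\beta_t}\,s_{t-1}(x_t)
    \leq h_m(x_t)+2\sqrt{\beta_t}\,s_{t-1}(x_t).
\end{align*}
Identity \eqref{eq:det} holds for every query sequence, so \(\gamma_n\) is nondecreasing and \(\beta_t\leq\beta_T\) for \(m<t\leq T\). Since \(\|h_m-f\|_\infty\leq|\lhat|e_N\),
\[
    f(x^\star)-f(x_t)\leq2\sqrt{\beta_T}\,s_{t-1}(x_t)+2|\lhat|e_N,
    \qquad m<t\leq T.
\]
Summing over \(t\) and applying Lemma~\ref{lem:width} proves \eqref{eq:regret}.
\end{proof}

\end{document}
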